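\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\csch}{csch}

\begin{document}
\title{How often does complexity rise and fall in a cup of coffee?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The V-complexity of a function $f$ is $\frac14(\int|f'|^{1/2})^2$. It is studied here for solutions of the one-dimensional diffusion equation in a closed cup.\\
If the cup starts with one layer of cream on one layer of coffee, in any proportion, it is proved that the V-complexity has exactly one critical point in time. It rises once and falls once. For a thin layer of thickness $a$ in a cup of height $H$ there is a long plateau at the level $a\,\Gamma(3/4)^2/\sqrt{2\pi}$, and the maximum occurs at a time asymptotic to $H^2/(32\log(H/a))$.\\
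The restriction to two layers is sharp. Three layers, each darker than the one above it, can produce two maxima. With enough such layers, the V-complexity approximates any prescribed positive continuous curve, up to a constant factor, on a suitable interval of logarithmic time.
\end{abstract}

\section{Introduction}

When cream diffuses into coffee, the entropy only goes up. Complexity is supposed to behave differently: it is small at the start, small at the end and larger in between. The usual sketch of this behavior is a curve with a single hump. The small values at both ends explain why there is at least one hump, but they do not explain why there should be only one. This paper asks whether the sketch is correct.

The question needs a measure of complexity whose derivative in time has a meaning. The Apparent Complexity of Aaronson, Carroll and Ouellette \cite{ACO} is the size of a compressed file, and the maximum in their simulations was later attributed to thresholding, see the account in \cite{Li}. The measure proposed in \cite{Li} is identically zero for the unstirred coffee automaton. Ruijgrok \cite{Ruijgrok} obtained from approximations by step functions the \emph{V-complexity}
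\begin{align}\label{Vdef}
V(f)=\frac14\left(\int|f'(x)|^{1/2}\dd x\right)^2 ,
\end{align}
which is taken as a definition here. He evaluated it numerically along the solution of the diffusion equation, for a cup that is half cream and half coffee, and found a single hump.

If $f$ decreases from $1$ to $0$, then $\log(4V(f))$ is the R\'enyi entropy of order $1/2$ of the probability density $-f'$. On the whole line, this entropy and its exponential are known to be increasing and concave along the heat flow \cite[Theorems 1 and 2]{WYG}. For more recent concavity results, of orders between $1$ and $2$, see \cite{WuYu}. In a cup, the density $-f'$ is absorbed at the top and at the bottom. These results then no longer apply, and the fall of complexity is entirely an effect of the two boundaries. No earlier result on the number of maxima seems to be available, even for the half-and-half cup.

In section \ref{two} the main result is stated: for two layers, in any proportion, the V-complexity rises exactly once and falls exactly once. The proof rests on a log-concavity property of Brownian bridges conditioned to stay positive.

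The examples in section \ref{exmp} show why this is a delicate statement. The exponent $1/2$ in (\ref{Vdef}) is precisely the one at which spreading and absorption balance near a boundary. For a thin layer of cream the hump therefore degenerates into a plateau. Its height and the position of the maximum on it are determined.

In section \ref{more} it is shown that the single hump is not a general law, even among profiles that darken monotonically with depth. It can fail for three layers, and with many layers every shape can be imitated.

Section \ref{concl} concludes. The proofs are in the two appendices.

\section{A cup with two layers}\label{two}

Let $x\in[0,H]$ be the depth and $u(x,t)$ the density of cream, so that
\begin{align}\label{diff}
u_t=u_{xx}\,,\qquad u_x(0,t)=u_x(H,t)=0\,.
\end{align}
Write $V(t)$ for the V-complexity of $u(\cdot,t)$. The \emph{two-layer cup} has $u(x,0)=1$ for $x<a$ and $u(x,0)=0$ for $x>a$. Turning the cup over and exchanging the liquids replaces $a$ by $H-a$ and does not change $V$. It is therefore assumed that $0<a\le H/2$.

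\begin{theorem}\label{thm1}
For every two-layer cup, $V(t)\to0$ as $t\to0$ and as $t\to\infty$. There is a time $t_*>a^2/12$ such that
\begin{align*}
V'(t)>0\quad\text{for }0<t<t_*\,,\qquad V'(t)<0\quad\text{for }t>t_*\,.
\end{align*}
\end{theorem}
The proof is given in Appendix A. Its notation and plan are as follows.

The function $p=-u_x$ solves the diffusion equation with $p=0$ at both ends and a unit point mass at $a$ as initial value. Introduce the scaled variables
\begin{align*}
\alpha=a/\sqrt{2t}\,,\qquad \xi=x/\sqrt{2t}\,,\qquad \ell=H/\sqrt{2t}\,.
\end{align*}
Let $P(\alpha,\xi,\ell)$ be the density at time $1$ of a standard Brownian motion that starts at $\alpha$ and is killed at $0$ and $\ell$. Then $p=P/\sqrt{2t}$ and
\begin{align}\label{VS}
V(t)=\frac a4\,S(\alpha,\ell)^2\,,\qquad S(\alpha,\ell)=\alpha^{-1/2}\int_0^\ell\sqrt{P(\alpha,\xi,\ell)}\dd\xi\,.
\end{align}
As time increases, $(\alpha,\ell)$ moves toward the origin along a ray. For a bottomless cup, $\ell=\infty$, the density is
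\begin{align}\label{Pinf}
P_\infty(\alpha,\xi)=\frac{e^{-(\xi-\alpha)^2/2}}{\sqrt{2\pi}}\,(1-e^{-2\alpha\xi})=\sqrt{\frac2\pi}\,e^{-(\alpha^2+\xi^2)/2}\sinh(\alpha\xi)\,.
\end{align}

Recall Pr\'ekopa's theorem \cite{Prekopa}: integrating a log-concave function over some of its variables gives a log-concave function of the others. In the way it is applied to heat kernels in \cite{BL}, it shows that the integral in (\ref{VS}) is log-concave along rays. That is not enough, because the factor $\alpha^{-1/2}$ is log-convex. The remedy is to factor $P=P_\infty R$. The ratio $R$ turns out to be log-concave by itself, and for $\alpha^2\le6$ the factor $P_\infty$ absorbs $\alpha^{-1/2}$ after integration. Hence $\log V$ is a concave function of $t^{-1/2}$ for $t\ge a^2/12$. For earlier times, a direct estimate shows that $V$ is still rising.

\section{Examples}\label{exmp}

\begin{itemize}
\item[(a)] \textbf{Half cream, half coffee.} For $H=2$ and $a=1$ this is the cup of \cite{Ruijgrok}. Theorem \ref{thm1} proves that the curve computed there has a single maximum, and that it comes after $t=1/12$.

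\item[(b)] \textbf{A film on a bottomless cup.} The function $p=x\,t^{-3/2}e^{-x^2/4t}$ on $x>0$ is minus the gradient of the solution that starts with all cream concentrated at the surface. By scaling,
\begin{align*}
\int_0^\infty p^q\dd x=C_q\,t^{1/2-q}\,.
\end{align*}
This is constant exactly when $q=1/2$. The film spreads forever, but its V-complexity does not change.

\item[(c)] \textbf{A thin layer.} If $a\ll H$, the solution resembles the film for $a^2\ll t\ll H^2$. Whether $V$ rises or falls in this range is decided by two small corrections. One, of order $a^4/t^2$, comes from the thickness of the layer. The other, of order roughly $e^{-H^2/8t}$, comes from the bottom of the cup.
\end{itemize}

\begin{theorem}\label{thm2}
Let $V_*=\Gamma(3/4)^2/\sqrt{2\pi}\approx0.599$. For two-layer cups the following hold.
\begin{itemize}
\item[(a)] $V(t)<V_*\,a$ for all $t>0$.
\item[(b)] $V(t)/a\to V_*$ whenever $t/a^2\to\infty$ and $t/H^2\to0$.
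\item[(c)] As $a/H\to0$,
\begin{align*}
t_*=(1+o(1))\,\frac{H^2}{32\log(H/a)}\,.
\end{align*}
\end{itemize}
\end{theorem}
The proof is in Appendix B. The best bound for the complexity is thus proportional to the amount of the scarcer liquid. The time of the maximum, in contrast, depends only logarithmically on that amount.

\section{Cups with more layers}\label{more}

A \emph{layered cup} is a solution of (\ref{diff}) whose initial value is a nonincreasing step function, with finitely many jumps, that goes from $1$ to $0$. Such a solution is decreasing in $x$ at all positive times, so it never develops wiggles. Its complexity can nevertheless oscillate.

\begin{theorem}\label{thm3}
There is a layered cup with three layers for which $V(t)$ has at least two strict local maxima.
\end{theorem}

In the example, two interfaces near the surface first contribute separately. When they merge, the complexity drops below the plateau of example (b) and then climbs back toward it, until the bottom of the cup is felt.

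\begin{theorem}\label{thm4}
Let $H>0$ and $\varepsilon>0$, and let $\psi:[0,1]\to(0,\infty)$ be continuous. There are a layered cup of height $H$, a constant $c>0$ and times $0<t_0<t_1$ such that
\begin{align*}
\left|\frac{V(t_0^{\,1-s}\,t_1^{\,s})}{c\,\psi(s)}-1\right|<\varepsilon\qquad\text{for all }0\le s\le1\,.
\end{align*}
\end{theorem}

In particular, there can be arbitrarily many maxima, separated by valleys that are arbitrarily deep in relative terms. The construction places the interfaces in a geometric progression. At a given time, the shallow ones have merged into a film and the deep ones still look like isolated steps. Neither group contributes much. In between is a zone where the steps have blurred into a smooth slope. This zone moves downward and reproduces the values of $\psi$, which are stored in the sizes of the jumps. Both theorems are proved in Appendix B.

\section{Conclusion}\label{concl}

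For V-complexity in a one-dimensional cup, the single hump is a theorem when there are two layers, and it can fail as soon as there are three. It should be regarded as a property of the simplest initial state. Diffusion itself, even from a monotone profile, can imitate any history of complexity on a suitable stretch of logarithmic time.

Two questions are left open. The first is how the largest possible number of maxima depends on the number of layers. The second is whether, for two layers, $\log V$ is a concave function of $\log t$ at all times. That would resemble the theorem of \cite{CFM} on the Gaussian measure of dilates of a symmetric convex set, without the assumption of symmetry.

\section*{Appendix A}

Put $R(\alpha,\xi,\ell)=P/P_\infty$ for $\xi<\ell$ and $R=0$ for $\xi\ge\ell$, and put $G(\alpha,\xi)=\frac12\log(P_\infty/\alpha)$. Then
\begin{align}\label{SGR}
S(\alpha,\ell)=\int_0^\infty e^{G}\sqrt R\dd\xi\,.
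\end{align}
For $0<\xi<\ell$,
\begin{align}\label{refl}
P_\infty(\alpha,\xi)-P_\infty(\alpha,2\ell-\xi)\le P(\alpha,\xi,\ell)\le P_\infty(\alpha,\xi)\,.
\end{align}
This follows from the maximum principle. Indeed, the left side comes from a solution of the diffusion equation on $(0,\ell)$ that has the same initial value as $P$, vanishes at $\ell$ and is negative at $0$.

\begin{lemma}\label{lemR}
On the set $0<\alpha<\ell$, $\xi>0$, the function $R$ is jointly log-concave in $(\alpha,\xi,\ell)$ and nonincreasing in $\xi$.
\end{lemma}
\textbf{Proof:} It suffices to consider $\xi<\ell$. Then $R$ is the probability that a Brownian bridge from $\alpha$ to $\xi$ stays below $\ell$, given that it stays positive. At time $\sigma/(1+\sigma)$ the bridge can be written as $W_\sigma/(1+\sigma)$, where $W$ is a Brownian motion with drift $\xi$ starting at $\alpha$. Conditioning $W$ to stay positive is the Doob transform by the function $w\mapsto1-e^{-2\xi w}$. It gives a positive process
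\begin{align*}
Y_\sigma=\alpha+B_\sigma+\int_0^\sigma g(\xi,Y_r)\dd r\,,\qquad g(\xi,Y)=\xi\coth(\xi Y)\,,
\end{align*}
with $B$ a standard Brownian motion. So $R$ is the probability that $Y_\sigma<\ell(1+\sigma)$ for all $\sigma\ge0$.

The drift $g$ decreases in $Y$. With $y=\xi Y$,
\begin{align*}
g_\xi&=\coth y-y\csch^2y>0\,,& g_{YY}&=2\xi^3\csch^2y\,\coth y>0\,,\\
g_{\xi\xi}&=2Y\csch^2y\,(y\coth y-1)\,,& g_{\xi Y}&=2\xi\csch^2y\,(y\coth y-1)\,.
\end{align*}
The Hessian determinant is $4\xi^2\csch^4y\,(y\coth y-1)>0$. Hence $g$ is jointly convex.

Let $E(\alpha,\xi,\ell)$ be the set of paths $B$ for which there is a continuous $Z$, with $Z-B$ of class $C^1$, such that
\begin{align*}
Z_0=\alpha\,,\qquad 0<Z_\sigma<\ell(1+\sigma)\,,\qquad (Z-B)'_\sigma\ge g(\xi,Z_\sigma)\qquad(\sigma\ge0)\,.
\end{align*}
Every such $Z$ satisfies $Y\le Z$, because $(Y-Z)'\le0$ wherever $Y\ge Z$. Conversely, $Z=Y$ can be used if $Y$ stays below the line. Therefore $R$ is the Wiener measure of $E(\alpha,\xi,\ell)$.

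This set shrinks as $\xi$ increases, which gives the monotonicity. The conditions above are jointly convex in $(B,Z,\alpha,\xi,\ell)$. So if $E_0$, $E_1$ and $E_\theta$ belong to two parameter triples and their convex combination, then $(1-\theta)E_0+\theta E_1\subset E_\theta$. Wiener measure $\mu$, like every Gaussian measure, then satisfies $\mu(E_\theta)\ge\mu(E_0)^{1-\theta}\mu(E_1)^\theta$ \cite{Borell}. \qed

\bigskip
The factor $e^G$ is handled with the Langevin function $L(y)=\coth y-1/y$, $y>0$. It is positive and increasing, and satisfies
\begin{align}\label{ric}
L'+L^2+2L/y=1\,.
\end{align}
Define
\begin{align*}
m=(yL)'\,,\qquad k=L/y-L'\,,\qquad j=(yk)'=-yL''\,,\qquad \chi=\tfrac1{100}\min\{1,(y/\pi)^3\}\,.
\end{align*}
Note that $m>0$. The partial fraction expansion $L=\sum_{n\ge1}2y/(y^2+n^2\pi^2)$ gives
\begin{align}\label{series}
k=\sum_{n\ge1}\frac{4y^2}{(y^2+n^2\pi^2)^2}>0\,,\qquad \frac j{y^2}=\sum_{n\ge1}\frac{4(3n^2\pi^2-y^2)}{(y^2+n^2\pi^2)^3}\,.
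\end{align}

\begin{lemma}\label{lemnum}
For $\alpha^2\le6$ and $y>0$, $y\neq\pi$, one has $m+\alpha^2k'>0$ and
\begin{align}\label{key}
j+\frac{L\,m\,\alpha^2k'}{m+\alpha^2k'}\ \ge\ 2\alpha^2\chi'+\chi\,(\alpha^2\coth y-y)\,.
\end{align}
\end{lemma}
\textbf{Proof:} Let $\eta(y)=y^3\cosh y/\sinh^3y$, so that $j=2(1-\eta)/y^2$. For $y\ge\pi$ the function $\eta$ decreases, and its values at $\pi,4,5,6$ are below $0.234$, $0.087$, $0.023$, $0.0054$.

\emph{The range $y<\pi$.} By (\ref{series}), $k$ increases and $j/y^2$ decreases here. The left side of (\ref{key}) is therefore at least $y^2j(\pi)/\pi^2>0.0157\,y^2$. Since $y\coth y\le\sqrt{1+y^2}$ and $6\sqrt{1+y^2}-y^2\le10$, the right side is at most $(36+10)\,y^2/(100\pi^3)<0.0149\,y^2$.

\emph{The range $y>\pi$.} Here $m=\coth y-y\csch^2y\ge1-\eta/y^2>0.976$. Using $\coth y-1\le\frac12\csch^2y$,
\begin{align*}
-k'=\frac{y-4+2\eta+y(\coth y-1)+y^2\csch^2y}{y^3}\le\frac{y-4+2.4\,\eta}{y^3}\,.
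\end{align*}
So $-k'\le(y-c)/y^3$, with $c=3.43$, $3.79$, $3.94$, $3.987$ on $[\pi,4]$, $[4,5]$, $[5,6]$, $[6,\infty)$ respectively. The function $(y-c)/y^3$ increases up to $y=3c/2$, where it has its maximum $4/(27c^2)$. With $b=6\max\{0,-k'\}$ this gives $b\le0.06$ on $[\pi,6]$ and $b\le0.056$ on $[6,\infty)$. In particular $m+\alpha^2k'>0$, and (\ref{key}) follows from
\begin{align}\label{key2}
\frac{2(1-\eta)}{y^2}+\frac{y-6\coth y}{100}\ \ge\ \frac{L\,b}{1-b/0.976}\,.
\end{align}

On $[\pi,6]$ the right side of (\ref{key2}) is at most $L(6)\cdot0.06\cdot1.066<0.0534$. On each of the three subintervals, replace $\eta$ by its bound at the left endpoint and $6\coth y$ by $6.023$. The resulting lower bound for the left side is decreasing, and at $y=4,5,6$ it exceeds $0.075$, $0.062$, $0.054$.

On $[6,\infty)$ one has $L\le(y-0.999)/y$. The function $(y-0.999)(y-3.987)/y^4$ has its maximum at $y=6.192\ldots$, and this maximum is below $0.0078$. So the right side of (\ref{key2}) is at most $6\cdot0.0078\cdot1.061<0.05$. By the inequality of arithmetic and geometric means, the left side is at least
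\begin{align*}
\frac{1.989}{y^2}+\frac y{100}-0.06001\ge3\left(\frac{1.989}{40000}\right)^{1/3}-0.06001>0.05\,.
\end{align*}
This proves (\ref{key2}). \qed

\begin{lemma}\label{lemI}
The function $I(\alpha,X)=\int_0^Xe^{G(\alpha,\xi)}\dd\xi$ is jointly log-concave for $0<\alpha\le\sqrt6$, $X>0$.
\end{lemma}
\textbf{Proof:} The second variation is computed with a transport field, as in the local forms of Pr\'ekopa's theorem, see \cite{BBN}. From now on, $L,m,k,j,\chi$ and their derivatives are evaluated at $y=\alpha\xi$. From (\ref{Pinf}),
\begin{align*}
G_\alpha=\tfrac12(\xi L-\alpha)\,,\quad G_\xi=\tfrac12(\alpha\coth y-\xi)\,,\quad G_{\alpha\alpha}=\tfrac12(\xi^2L'-1)\,,\quad G_{\alpha\xi}=\tfrac12m\,,
\end{align*}
and (\ref{ric}) gives
\begin{align}\label{flow}
L\,G_\xi+\alpha L'=\tfrac12\big(\alpha(1-k)-\xi L\big)\,.
\end{align}

By continuity and homogeneity, it is enough to show that the Hessian of $\log I$ is nonpositive in each direction $(1,\omega)$. Let $\lambda=(I_\alpha+\omega I_X)/I$ and define $v(\xi)$ by
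\begin{align*}
v\,e^G=\int_0^\xi(\lambda-G_\alpha)\,e^G\dd\xi'\,.
\end{align*}
Since $e^G$ is $\sqrt\xi$ times a smooth positive function, $v$ is smooth on $[0,X]$. Moreover $v(0)=0$, $v(X)=\omega$ and $G_\alpha+vG_\xi+v_\xi=\lambda$. For small $\varepsilon$, a substitution gives
\begin{align*}
I(\alpha+\varepsilon,X+\varepsilon\omega)=\int_0^X\exp\big(G(\alpha+\varepsilon,\xi+\varepsilon v)+\log(1+\varepsilon v_\xi)\big)\dd\xi\,.
\end{align*}
The first derivative of the exponent at $\varepsilon=0$ is the constant $\lambda$. Hence, at $\varepsilon=0$,
\begin{align}\label{second}
I\,\frac{\mathrm{d}^2\log I}{\mathrm{d}\varepsilon^2}=\int_0^X\big(G_{\alpha\alpha}+m\,v+G_{\xi\xi}\,v^2-v_\xi^2\big)\,e^G\dd\xi\,.
\end{align}

Let $A_2=\alpha L'/L$ and $A_0=\xi L'+\alpha\chi$. Both are positive, and $(A_2v^2+A_0)e^G$ tends to $0$ as $\xi\to0$. So the integral of $\partial_\xi[(A_2v^2+A_0)e^G]$ over $[0,X]$ is positive. Add it to (\ref{second}) and use $2A_2vv_\xi-v_\xi^2\le A_2^2v^2$. This bounds (\ref{second}) from above by $\int_0^X(-Nv^2+mv+Q)\,e^G\dd\xi$, where
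\begin{align*}
N&=-(G_{\xi\xi}+A_2^2+\partial_\xi A_2+A_2G_\xi)=-\frac1L\,\partial_\xi(LG_\xi+\alpha L')=\frac{m+\alpha^2k'}{2L}\,,\\
Q&=G_{\alpha\alpha}+\partial_\xi A_0+A_0G_\xi=-\tfrac12(j+Lm)+\alpha^2\chi'+\tfrac12\chi\,(\alpha^2\coth y-y)\,.
\end{align*}
The first line uses (\ref{flow}). The second uses $3L'+yL''+L^2+2yLL'=1$, which is obtained by multiplying (\ref{ric}) by $y$ and differentiating.

By Lemma \ref{lemnum}, $N>0$, so $-Nv^2+mv+Q\le m^2/(4N)+Q$. The last expression is half of the right side of (\ref{key}) minus half of its left side. It is therefore nonpositive. \qed

\bigskip
For early times, let $\beta=\ell-\alpha$ and use the coordinate $z=\xi-\alpha$. Let $\Pi(\alpha,\beta,z)$ be the probability that a Brownian bridge from $0$ to $z$ stays in $(-\alpha,\beta)$. Then
\begin{align}\label{SF}
S=(2\pi)^{-1/4}\alpha^{-1/2}F(\alpha,\beta)\,,\qquad F(\alpha,\beta)=\int_{-\alpha}^\beta e^{-z^2/4}\sqrt\Pi\dd z\,.
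\end{align}
The function $F$ is symmetric and tends to $2\sqrt\pi$ as $\alpha,\beta\to\infty$.

\begin{lemma}\label{lemF}
If $\alpha,\beta\ge\sqrt6$, then $\alpha F_\alpha+\beta F_\beta<F/2$.
\end{lemma}
\textbf{Proof:} Let $\Pi_1=1-e^{-2\alpha(\alpha+z)}$ be the probability that the bridge stays above $-\alpha$, so that $\Pi=\Pi_1R$. Then $\partial_\alpha\Pi\le\partial_\alpha\Pi_1$, since both are densities of the minimum of the bridge at $-\alpha$, the first with an additional restriction on the maximum. The integrand of $F$ vanishes at $z=-\alpha$, so
\begin{align}\label{Fa}
F_\alpha\le\int_{-\alpha}^\beta e^{-z^2/4}\,R^{-1/2}\,\frac{(2\alpha+z)\,e^{-2\alpha(\alpha+z)}}{\sqrt{\Pi_1}}\dd z\,.
\end{align}
For $0\le z<\beta$, put $d=\beta-z$. By (\ref{refl}) and (\ref{Pinf}),
\begin{align*}
1-R\le e^{-2\beta d}\,\frac{1-e^{-2\alpha(\xi+2d)}}{1-e^{-2\alpha\xi}}\le\exp\left(-2\beta d+\frac{4\alpha d}{e^{2\alpha^2}-1}\right)\le e^{-\beta d}\,.
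\end{align*}
By Lemma \ref{lemR} it follows that $R\ge1-e^{-\beta^2}$, and so $R^{-1/2}<1.002$, for $z\le0$.

On $z\le0$, substitute $w=2\alpha(\alpha+z)$ and use $z^2/4\ge\alpha^2/4-w/4$. This part of (\ref{Fa}) is at most
\begin{align*}
&0.501\,e^{-\alpha^2/4}\int_0^\infty\Big(1+\frac w{2\alpha^2}\Big)\frac{e^{-3w/4}}{\sqrt{1-e^{-w}}}\dd w\\
&\qquad=0.501\,\mathrm{B}(\tfrac34,\tfrac12)\Big(1+\frac{4-\pi}{2\alpha^2}\Big)e^{-\alpha^2/4}<1.29\,e^{-\alpha^2/4}\,.
\end{align*}
Here $\mathrm{B}(\frac34,\frac12)=2.396\ldots$ is a Beta integral, and $4-\pi$ is the difference of the values of $\Gamma'/\Gamma$ at $5/4$ and $3/4$.

On $z\ge0$, the fraction in (\ref{Fa}) is at most $2.001\,\alpha e^{-2\alpha^2}$. Also,
\begin{align*}
\int_0^\beta e^{-z^2/4}R^{-1/2}\dd z\le\sqrt\pi+\frac1\beta\int_0^\infty\big((1-e^{-w})^{-1/2}-1\big)\dd w=\sqrt\pi+\frac{2\log2}\beta<2.4\,.
\end{align*}
This part of (\ref{Fa}) is thus less than $5\alpha e^{-2\alpha^2}<0.001\,e^{-\alpha^2/4}$.

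Therefore $F_\alpha\le1.3\,e^{-\alpha^2/4}$ and, by symmetry, $F_\beta\le1.3\,e^{-\beta^2/4}$. Integrating these bounds from infinity gives $F\ge2\sqrt\pi-2.6\,(2/\sqrt6)\,e^{-3/2}>3.07$. On the other hand, $\alpha F_\alpha+\beta F_\beta\le2.6\sqrt6\,e^{-3/2}<1.43$. \qed

\bigskip
\noindent\textbf{Proof} of Theorem \ref{thm1}.\\
The following facts hold for every layered cup. First, $p$ is bounded by a finite sum of Gaussian kernels, so $V(t)=O(\sqrt t)$ as $t\to0$. Second, the Fourier series shows that $p(x,t)/\sin(\pi x/H)$ is analytic in $t>0$, uniformly in $x$, and tends to $0$ as $t\to\infty$. By Hopf's lemma this quotient is positive on $[0,H]$. So $V$ is positive and real analytic, and tends to $0$ at both ends.

Put $\kappa=H/a\ge2$ and $\Phi(\alpha)=\log S(\alpha,\kappa\alpha)$. For $\alpha\ge\sqrt6$ one has $\beta=(\kappa-1)\alpha\ge\sqrt6$. By (\ref{SF}) and Lemma \ref{lemF},
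\begin{align*}
\alpha\,\Phi'(\alpha)=-\frac12+\frac{\alpha F_\alpha+\beta F_\beta}F<0\,.
\end{align*}

For $\alpha\le\sqrt6$ and $\theta<0$, Lemma \ref{lemR} shows that the set of $\xi$ with $\sqrt{R(\alpha,\xi,\kappa\alpha)}>e^\theta$ is empty or an interval $(0,X(\alpha,\theta))$, up to its endpoint. It also shows that the pairs $(\alpha,\theta)$ for which it is not empty form a convex set, on which $X$ is concave. Setting $I=0$ for the other pairs, (\ref{SGR}) becomes
\begin{align*}
S(\alpha,\kappa\alpha)=\int_{-\infty}^0e^\theta\,I(\alpha,X(\alpha,\theta))\dd\theta\,.
\end{align*}
The function $I$ increases in $X$, so by Lemma \ref{lemI} the integrand is log-concave in $(\alpha,\theta)$. By Pr\'ekopa's theorem, $\Phi$ is concave on $(0,\sqrt6\,]$.

Now $\Phi\to-\infty$ as $\alpha\to0$, and $\Phi'(\sqrt6)<0$. So the zeros of $\Phi'$ form a nonempty interval in $(0,\sqrt6)$. By analyticity this interval is a single point, at which $\Phi'$ changes sign. Since $t=a^2/(2\alpha^2)$, the theorem follows. \qed

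\section*{Appendix B}

Consider a bottomless cup with downward jumps $c_i>0$ at depths $a_i$. Write $w_i=c_ia_i$ and $\alpha_i=a_i/\sqrt{2t}$. By linearity,
\begin{align}\label{J}
J(t):=2\sqrt{V(t)}=\int_0^\infty\Big(\sum_iw_i\,\frac{P_\infty(\alpha_i,\xi)}{\alpha_i}\Big)^{1/2}\dd\xi\,.
\end{align}
The gradient $p$ in a cup of height $H$ with the same jumps increases to that of the bottomless cup as $H\to\infty$. By monotone convergence and Dini's theorem, its V-complexity converges to $J^2/4$, uniformly on compact subsets of $t>0$. Replacing $u(x,t)$ by $C\,u(\rho x,\rho^2t)$ only multiplies $V$ and $t$ by constants. So the total jump and the height can be normalized afterwards, and Theorems \ref{thm3} and \ref{thm4} reduce to statements about $J$. Let
\begin{align*}
S_*=(2/\pi)^{1/4}\int_0^\infty\sqrt\xi\,e^{-\xi^2/4}\dd\xi=(2/\pi)^{1/4}\sqrt2\,\Gamma(3/4)\,,\qquad\text{so that } S_*^2/4=V_*\,.
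\end{align*}

\begin{lemma}\label{lemexp}
Fix the $a_i$ and $w_i$, with $\sum w_i=1$, and put $\mu_n=\sum w_i\alpha_i^n$. As $t\to\infty$,
\begin{align*}
J(t)=S_*\Big(1+\frac{\mu_4}{40}-\frac{\mu_2^2}{24}+O(t^{-3})\Big)\,.
\end{align*}
\end{lemma}
\textbf{Proof:} Let $\mathbb E$ be the expectation for the probability density proportional to $\sqrt\xi\,e^{-\xi^2/4}$, for which $\mathbb E\,\xi^2=3$ and $\mathbb E\,\xi^4=21$. Then $J=S_*\,\mathbb E\sqrt q$, where
\begin{align*}
q=\sum_iw_i\,e^{-\alpha_i^2/2}\,\frac{\sinh(\alpha_i\xi)}{\alpha_i\xi}=1+\frac{\mu_2}6(\xi^2-3)+\frac{\mu_4}{120}(\xi^4-10\xi^2+15)+\ldots
\end{align*}
As a function of $t^{-1/2}$ near $0$, $q$ is even and bounded below by a positive constant, and its derivatives up to order six are $O(e^{C\xi})$. So Taylor's formula for $\sqrt q$ can be integrated. The result follows from $\mathbb E(\xi^2-3)=0$, $\mathbb E(\xi^2-3)^2=12$ and $\mathbb E(\xi^4-10\xi^2+15)=6$. \qed

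\bigskip
\noindent\textbf{Proof} of Theorem \ref{thm2}.\\
Let $S_\infty(\alpha)=\int_0^\infty e^G\dd\xi$. The integral of $\partial_\xi(Le^G)$ is zero, so by (\ref{flow})
\begin{align*}
S_\infty'(\alpha)=\int_0^\infty(G_\alpha+LG_\xi+\alpha L')\,e^G\dd\xi=-\frac\alpha2\int_0^\infty k\,e^G\dd\xi<0\,.
\end{align*}
Lemma \ref{lemexp} with a single jump gives $S_\infty(\alpha)=S_*(1-\alpha^4/60+O(\alpha^6))$. Hence $S\le S_\infty<S_*$, which proves (a).

Let $T=\int_\ell^\infty e^G\dd\xi$. By (\ref{refl}) and subadditivity of the square root, $T\le S_\infty-S\le2T$. As $\alpha\to0$ and $\ell\to\infty$, (\ref{Pinf}) gives $\log T\sim-\ell^2/4$, and so
\begin{align}\label{deficit}
1-\frac{S(\alpha,\ell)}{S_*}=(1+o(1))\,\frac{\alpha^4}{60}+e^{-(1+o(1))\ell^2/4}\,.
\end{align}
This proves (b).

For (c), let $r=a/H\to0$ and $K=16\log(1/r)$, so that $\alpha=r\ell$ and $e^{-K/4}=r^4$. Fix $\delta>0$. At $\ell^2=(1+\delta)K$, the expression (\ref{deficit}) is asymptotic to $r^4(1+\delta)^2K^2/60$. At the time $t_*$, the value of $1-S/S_*$ is no larger than this. In particular $S_\infty\to S_*$ and $T\to0$ at $t_*$. This forces $\alpha\to0$ and $\ell\to\infty$, so (\ref{deficit}) applies at $t_*$ as well. Its first term gives $\ell^2\le(1+\delta+o(1))K$, and its second term gives $\ell^2\ge(1-o(1))K$. As $\delta$ is arbitrary, $t_*=H^2/(2\ell^2)\sim H^2/(2K)$. \qed

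\bigskip
\noindent\textbf{Proof} of Theorem \ref{thm3}.\\
Take $a_1=\delta$, $a_2=1$, $w_1=9/25$ and $w_2=16/25$. At $t_1=1/72$ one has $\alpha_2=6$. In (\ref{J}), keep only the first term for $\xi<4$ and only the second for $\xi>4$. Use $\int_4^\infty\sqrt\xi\,e^{-\xi^2/4}\dd\xi\le e^{-4}$ and $\int_2^\infty e^{-z^2/4}\dd z\le e^{-1}$. This gives
\begin{align*}
\liminf_{\delta\to0}\frac{J(t_1)}{(2/\pi)^{1/4}}\ge\frac35\big(\sqrt2\,\Gamma(\tfrac34)-e^{-4}\big)+\frac45\sqrt{\frac{1-e^{-48}}{12}}\,\big(2\sqrt\pi-e^{-1}\big)>1.76\,.
\end{align*}
Since $\sqrt2\,\Gamma(3/4)=1.733\ldots$, it follows that $J(t_1)>S_*$ for small $\delta$.

The ratio $\mu_4/\mu_2^2$ does not depend on $t$, and tends to $25/16<5/3$ as $\delta\to0$. Fix a small $\delta$. By Lemma \ref{lemexp}, $J(t)$ then tends to $S_*$ from below as $t\to\infty$. So there are $t_3>t_2>t_1$ with $J(t_1)>J(t_2)<J(t_3)$.

For large $H$ the same inequalities hold for $V$. Since $V$ tends to $0$ at both ends, it has a local maximum in $(0,t_2)$ and another in $(t_2,\infty)$. They are strict because $V$ is analytic. \qed

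\bigskip
\noindent\textbf{Proof} of Theorem \ref{thm4}.\\
Extend $\psi$ to $[0,2]$ by the constant $\psi(1)$. For large $n$, put $h=e^{-n}$ and $\Lambda=n^{3/2}$, and take
\begin{align*}
a_i=e^{ih}\,,\qquad w_i=h\,\psi(ih/\Lambda)\,,\qquad 0\le i\le2\Lambda/h\,.
\end{align*}
It suffices to show that, as $n\to\infty$,
\begin{align}\label{goal}
J\big(\tfrac12e^{2\Lambda s}\big)=(1+o(1))\,n\sqrt{\psi(s)}\qquad\text{uniformly for }0\le s\le1\,.
\end{align}
At this time $\alpha_i=e^{ih-\Lambda s}$. The terms of (\ref{J}) are split into three groups. By subadditivity of the square root, removing a group changes $J$ by at most the value of (\ref{J}) for that group alone.

For $\alpha_i\le1$, use $P_\infty(\alpha_i,\xi)/\alpha_i\le\xi e^{\xi-\xi^2/2}$. The weights sum to $O(\Lambda)$, so this group contributes $O(\sqrt\Lambda)=o(n)$.

For $\alpha_i>e^n$, use subadditivity term by term, together with $\int\sqrt{P_\infty}\dd\xi=O(1)$. This group contributes at most a constant times
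\begin{align*}
\sum_{\alpha_i>e^n}\sqrt{h/\alpha_i}\le\frac{\sqrt h\,e^{-n/2}}{1-e^{-h/2}}=O(1)\,.
\end{align*}

For $1<\alpha_i\le e^n$, one has $|ih/\Lambda-s|\le n^{-1/2}$, so $w_i=(1+o(1))\,h\,\psi(s)$ uniformly. It remains to show that $\int_0^\infty\sqrt{D}\dd\xi=n+o(n)$, where
\begin{align*}
D(\xi)=\sum_{1<\alpha_i\le e^n}\frac h{\alpha_i}\,P_\infty(\alpha_i,\xi)\,.
\end{align*}
For an integer $1\le\nu\le e^n$, the interval $[\nu,\nu+1)$ contains at most $2/(h\nu)$ of the $\alpha_i$. Their coefficients $h/\alpha_i$ sum to at most $2/\nu^2$. The Gaussian bound from (\ref{Pinf}) then gives $D(\xi)\le C/(1+\xi^2)$ for all $\xi$, and $D(\xi)\le Ce^{-\xi^2/16}$ for $\xi\ge2e^n$. Hence the integral of $\sqrt D$ outside $[n,e^n/n]$ is $O(\log n)$.

Finally, $h/\alpha_i=(1+O(h))(\alpha_{i+1}-\alpha_i)/\alpha_i^2$. So, up to a factor $1+O(h)$, $D(\xi)$ is a Riemann sum for $\int_1^{e^n}\alpha^{-2}P_\infty(\alpha,\xi)\dd\alpha$. For $n\le\xi\le e^n/n$, its mesh on $|\alpha-\xi|\le\xi/2$ is $O(1/n)$, and the remaining terms sum to $O(e^{-\xi^2/8})$. Therefore $\xi^2D(\xi)\to1$ uniformly on this range, and the integral of $\sqrt D$ over it is $(1+o(1))(n-2\log n)$. This proves (\ref{goal}). \qed

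\begin{thebibliography}{WYG23}

\bibitem[ACO14]{ACO} S. Aaronson, S. M. Carroll and L. Ouellette. Quantifying the rise and fall of complexity in closed systems: the coffee automaton. arXiv:1405.6903, 2014.

\bibitem[BBN03]{BBN} K. Ball, F. Barthe and A. Naor. Entropy jumps in the presence of a spectral gap. \emph{Duke Math. J.} 119 (2003), 41--63.

\bibitem[Bor74]{Borell} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12 (1974), 239--252.

\bibitem[BL76]{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976), 366--389.

\bibitem[CFM04]{CFM} D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214 (2004), 410--427.

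\bibitem[Li26]{Li} Y. Li. Rise and fall of complexity at thermal resolution. arXiv:2612.09425, 2026.

\bibitem[Pr\'e73]{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem[Rui26]{Ruijgrok} M. Ruijgrok. The information-theoretic complexity of differentiable functions. arXiv:2605.17801, 2026.

\bibitem[WY26]{WuYu} H. Wu and L. Yu. On the concavity of R\'enyi entropy and R\'enyi entropy power along heat flows on manifolds. arXiv:2611.13040, 2026.

\bibitem[WYG23]{WYG} H. Wu, L. Yu and L. Guo. On the complete monotonicity of R\'enyi entropy. arXiv:2312.01819, 2023.

\end{thebibliography}
\end{document}
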